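\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact convergence rates for the mini-batch\\
Adam optimizer near non-isolated minimizers}
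\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are commonly trained with the Adam optimizer. Dereich, Jentzen,
and Riekert proved that Adam converges locally with Polyak's rate
$(\sqrt\chi-1)/(\sqrt\chi+1)$ if the gradients are exact and the Hessian at the
minimizer is positive definite with condition number $\chi$. We relax both
hypotheses. The objective is a $C^2$ function with a local
Polyak--\L ojasiewicz inequality, so its minimizers need not be isolated, and
the gradients are averages of $M$ samples of relative variance at most
$\sigma^2$. For every momentum parameter and every $M$ we prove convergence with
an explicit rate that does not depend on the dimension. For $\sigma>0$ this rate
is exact: every faster rate fails almost surely on one least squares problem,
whatever the learning rate. It follows that, for $\chi>1$, tuned Adam is strictly
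faster than RMSprop at every batch size, and that it keeps the accelerated order
if and only if $M$ is at least of order $\sigma^2\sqrt\chi$. The hyperparameters
that are optimal without noise need a batch size of order $\sigma^2\chi^{3/2}$
to guarantee any exponential rate.
\end{abstract}

\tableofcontents

\section{Introduction}

Most training algorithms in deep learning are modifications of gradient descent
(GD). The momentum method \cite{Polyak} averages past gradients, RMSprop
\cite{Hinton} rescales each coordinate by the size of its past gradients, and
Adam \cite{KB} does both.

Suppose that the Hessian of the objective at a local minimizer is positive
definite with condition number $\chi>1$. Polyak \cite{Polyak} showed that GD then
converges locally with rate $(\chi-1)/(\chi+1)$ and momentum with the faster rate
\[
 \varrho_\chi=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\]
Dereich, Jentzen, and Riekert \cite[Theorem~1.2]{DJR} proved that RMSprop attains
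the first rate and Adam the second. Beretti, Dereich, Do, and Jentzen \cite{BDDJ}
added matching lower bounds.

Two features of neural network training lie outside these results. Gradients are
computed from mini-batches, and the Hessian of an overparametrized model is
singular at every parameter that fits the data exactly. The authors of
\cite[Subsection~1.3]{DJR} expect the faster rate to play a role in stochastic
problems too, but leave this open. In this article we determine the exact
worst-case local rates of all four optimizers in a setting that has both
features, under the assumption that the gradient noise vanishes at the
minimizers.

\subsection{Rate of convergence}

We first describe the optimization problems. All derivatives are taken with
respect to the parameter $\theta$.

\begin{definition}[Admissible problems]\label{def:problem}
Let $d\in\N$, $0<\kappa\le\cK<\infty$, and $\sigma\ge0$. Let $X$ be a random
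variable with values in a measurable space $E$, let
$\ell\colon\R^d\times E\to\R$ be measurable and $C^2$ in its first argument, and
let $\psi\in\R^d$. We call $(\ell,X,\psi)$ a
\emph{$(\kappa,\cK,\sigma)$-problem} if there are an open ball $U$ with center
$\psi$ and a number $\mu>0$ such that the following conditions hold, where
$\cL(\theta)=\E[\ell(\theta,X)]$.
\begin{enumerate}[label=(\alph*)]
\item $\E\bigl[|\ell(\psi,X)|+\norm{\nabla\ell(\psi,X)}^2
 +\sup_{\theta\in U}\norm{\Hess\ell(\theta,X)}^2\bigr]<\infty$.
\item $0\le2\mu(\cL(\theta)-\cL(\psi))\le\norm{\nabla\cL(\theta)}^2$
 for all $\theta\in U$.
\item The eigenvalues of $\Hess\cL(\psi)$ lie in $\{0\}\cup[\kappa,\cK]$.
\item $\E\norm{\nabla\ell(\theta,X)-\nabla\cL(\theta)}^2
 \le\sigma^2\norm{\nabla\cL(\theta)}^2$ for all $\theta\in U$.
\end{enumerate}
\end{definition}

By (a), the function $\cL$ is $C^2$ on $U$ and can be differentiated twice under
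the expectation. Condition (b) is the local Polyak--\L ojasiewicz (PL)
inequality, and (d) is the strong growth condition \cite{VBS}.

The deterministic problems of \cite{DJR} are admissible with $\sigma=0$, since a
positive definite Hessian at a critical point implies (b). For a second example,
let $X$ be uniform on $\{1,\dots,k\}$ and let
$\ell(\theta,i)=\frac12(\mathcal N_i(\theta)-y_i)^2$ with $\mathcal N_i\in C^2$.
Suppose that $\cL(\psi)=0$ and that the vectors $\nabla\mathcal N_i(\psi)$ are
linearly independent. Near $\psi$, both $\norm{\nabla\cL}^2$ and
$\E\norm{\nabla\ell(\cdot,X)}^2$ are then comparable to $\cL$. So the problem is
admissible for some, possibly large, $\sigma$. Its Hessian at $\psi$ is singular
whenever $d>k$.

An \emph{optimizer} is a sequence of measurable functions
$\Phi_n\colon\R^n\to\R$, which we apply to vectors coordinate by coordinate. Let
$X_{n,i}$, $n,i\in\N$, be independent copies of $X$. For a batch size $M\in\N$, a
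learning rate $\gamma>0$, and an initial value $\theta\in\R^d$, the optimization
process is given by
\begin{equation}\label{eq:process}
 \Theta_0=\theta,\qquad
 G_n=\frac1M\sum_{i=1}^M\nabla\ell(\Theta_{n-1},X_{n,i}),\qquad
 \Theta_n=\Theta_{n-1}-\gamma\Phi_n(G_1,\dots,G_n).
\end{equation}
The next notion is modeled on \cite[Definition~1.1]{DJR}.

\begin{definition}[Rate of convergence]\label{def:rate}
Let $\chi\ge1$, $\sigma\ge0$, $M\in\N$, and $\varrho\in[0,1)$. An optimizer
\emph{converges with $(\chi,\sigma,M)$-rate $\varrho$} if for all
$\rho\in(\varrho,1)$, all $\kappa>0$, and every
$(\kappa,\chi\kappa,\sigma)$-problem, of any dimension, there is a $\gamma>0$
such that for every $c>0$
\[
 \lim_{\theta\to\psi}\P\Bigl(
 \begin{array}{c}
 (\Theta_n)\text{ converges to a local minimizer }\Theta_\infty\text{ of }\cL\\
 \text{and }\norm{\Theta_n-\Theta_\infty}\le c\rho^n\text{ for all }n\ge0
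 \end{array}\Bigr)=1.
\]
\end{definition}

For a deterministic problem this probability is $0$ or $1$. If the Hessian is
also positive definite, then $\Theta_\infty=\psi$ for small $c$ and $\theta$ near
$\psi$. Definition~\ref{def:rate} therefore implies convergence with rate
$\varrho$ in the sense of \cite{DJR}.

\subsection{Main result: Exact speeds of mini-batch GD, momentum, RMSprop, and Adam}

For $\alpha\in[0,1)$, $\chi\ge1$, and $s\ge0$, let $R(\alpha,\chi,s)$ be the
infimum of all $\rho\in(\sqrt\alpha,1)$ with
\begin{equation}\label{eq:R}
 (1-\rho^2)\Bigl(1-\frac{\alpha^2}{\rho^2}\Bigr)
 \Bigl(1+s^2\,\frac{\rho^2+\alpha}{\rho^2-\alpha}\Bigr)
 <\frac{4\chi(1+\alpha)^2}{(1+\chi)^2}.
\end{equation}
If $s>0$, this is the unique $\rho\in(\sqrt\alpha,1)$ for which the two sides are
equal (Lemma~\ref{lem:step}). The four optimizers in the next theorem are
recalled in Subsection~\ref{sec:optimizers}.

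\begin{theorem}[Exact speeds]\label{thm:main}
Let $\chi\ge1$, $\sigma\ge0$, $M\in\N$, $\alpha,\beta\in[0,1)$, and $\eps>0$, and
put $s=\sigma/\sqrt M$.
\begin{enumerate}[label=(\roman*)]
\item GD and $\beta$-$\eps$-RMSprop converge with $(\chi,\sigma,M)$-rate
\[
 R(0,\chi,s)=\Bigl(1-\frac{4\chi}{(1+\chi)^2(1+s^2)}\Bigr)^{1/2}.
\]
\item The $\alpha$-momentum optimizer and $\alpha$-$\beta$-$\eps$-Adam converge
with $(\chi,\sigma,M)$-rate $R(\alpha,\chi,s)$.
\item If $\sigma>0$, then none of these optimizers converges with a smaller rate.
More precisely, for every $\rho>0$ below the respective rate there is a least
squares $(1,\chi,\sigma)$-problem with unique minimizer $0$ such that, for every
$\gamma>0$ and Lebesgue almost every initial value,
$\sup_n\rho^{-n}\norm{\Theta_n}=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Items (i) and (ii) follow from Corollary~\ref{cor:upper}, which also gives the
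learning rate explicitly. Item (iii) follows from Corollary~\ref{cor:lower}. We
have
\[
 R(0,\chi,0)=\frac{\chi-1}{\chi+1}
 \qquad\text{and}\qquad
 R(\varrho_\chi^2,\chi,0)=\varrho_\chi.
\]
So for $\chi>1$ the case $\sigma=0$ contains \cite[Theorem~1.2]{DJR} and extends
it to non-isolated minimizers, with no additional smoothness. The following
result, proved in Section~\ref{sec:batch}, describes the effect of the noise.

\begin{prop}[Dependence on the batch size]\label{prop:batch}
Let $\chi>1$, and for $s\ge0$ let
$R_*(\chi,s)=\inf_{\alpha\in[0,1)}R(\alpha,\chi,s)$.
\begin{enumerate}[label=(\roman*)]
\item For every $s\ge0$ we have $R_*(\chi,s)<R(0,\chi,s)$.
\item For every $s\ge0$ we have
\[
 x_0\le\frac{1-R_*(\chi,s)^2}{1+R_*(\chi,s)^2}
 \le\Bigl(\frac{\chi+1}{\chi-1}\Bigr)^2x_0,
 \qquad\text{where }
 x_0=\frac12\Bigl(\sqrt{s^2+\tfrac{4\sqrt\chi}{1+\chi}}-s\Bigr)^2.
\]
\item For fixed $\chi$ and $s\downarrow0$ we have
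\begin{align*}
 R_*(\chi,s)&=\varrho_\chi+\bigl(\tfrac12(1-\varrho_\chi^4)\bigr)^{1/2}s+O(s^2),\\
 R(\varrho_\chi^2,\chi,s)&=\varrho_\chi
 +\bigl(\tfrac14\varrho_\chi(1-\varrho_\chi^2)^2\bigr)^{1/3}s^{2/3}+o(s^{2/3}).
\end{align*}
\end{enumerate}
\end{prop}

By (i), the strict advantage of tuned Adam over RMSprop persists at every batch
size. By (ii) and Theorem~\ref{thm:main}(i), we have for $\chi\ge2$, up to
absolute constants,
\[
 \frac1{1-R_*(\chi,s)}\asymp\sqrt\chi+\frac{\sigma^2\chi}{M},
 \qquad
 \frac1{1-R(0,\chi,s)}\asymp\chi+\frac{\sigma^2\chi}{M}.
\]
Thus Adam keeps the accelerated order exactly when $M\gtrsim\sigma^2\sqrt\chi$.
This requires adapting the hyperparameters to the noise. By (iii), the best rate
exceeds $\varrho_\chi$ by a term of order $M^{-1/2}$, while the momentum
parameter $\varrho_\chi^2$ loses a term of order $M^{-1/3}$. If the deterministic
learning rate is kept as well, then exponential convergence fails in the worst
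case once $M<\frac12\sigma^2\sqrt\chi\,(1+\chi)$ (Corollary~\ref{cor:polyak}).

Like those in \cite{DJR}, our upper bounds are local. The lower bound concerns
these optimizers with constant hyperparameters, and it is a worst case over all
dimensions. In dimension $2N$ it matches the upper bound up to a factor
$1+O(N^{-1/2})$, for fixed $\sigma$. We do not treat noise that persists at the
minimizers.

\subsection{Literature review}

For deterministic problems with a positive definite Hessian, Bock and Wei\ss\
\cite{BW} proved local exponential convergence of a variant of Adam. The explicit
rates are due to \cite{DJR}. In \cite{BDDJ} they are shown to be optimal, for a
notion of rate that allows small perturbations of the learning rate, and they are
extended to the MUON optimizer. We prove no lower bound for $\sigma=0$. From
\cite{DJR} we take the idea of treating Adam as a momentum method whose learning
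rates converge, and of measuring the error in a norm adapted to the limiting
linear recursion.

For non-isolated minimizers, Kassing and Weissmann \cite{KW} obtained Polyak's
rate for the deterministic momentum method on $C^4$ functions with a local PL
inequality. Feng and Yuan \cite{FY} treated Nesterov's method and the heavy ball
differential equation for $C^2$ functions. Kassing and Kruse \cite{KK} showed
that GD and stochastic GD recover the optimal rates of quadratic problems under
$C^2$ regularity and a local PL inequality, so we do not claim the upper bound
for plain GD as new. Dereich, Jentzen, and Kassing \cite[Theorem~2.4]{DJK} proved
local convergence of mini-batch Adam for overparametrized regression, with
vanishing learning rates and sufficiently large batches. Chemnitz and Engel
\cite{CE} related the stability of stochastic GD at interpolating minimizers to
products of random matrices.

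Stochastic momentum on quadratic problems has a large literature. Acceleration
for sufficiently large batches is proved in \cite{BCW,DBV,GaD}, and the trade-off
between batch size and number of iterations is studied in \cite{LCPP,MMNK}.
Recursions for second moments, like the one in Lemma~\ref{lem:linear}, are a
standard tool there; see also \cite{AAWPB} for mean-square stability. Lee, Cheng,
Paquette, and Paquette \cite{LCPP} found that the benefit of larger batches
saturates, and that the dynamics become deterministic on high-dimensional least
squares problems. The same concentration phenomenon underlies our lower bound.
Vaswani, Bach, and Schmidt \cite{VBS} obtained accelerated rates under the strong
growth condition for a Nesterov type scheme, which is not among the optimizers
considered here.

To our knowledge, Theorem~\ref{thm:main} gives the first exact rate for
mini-batch Adam or RMSprop, and the first proof that Adam attains Polyak's rate
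at non-isolated minimizers.

\subsection{Structure of this article}

Section~\ref{sec:linear} introduces a class that contains the four optimizers and
analyzes the associated linear recursion. Section~\ref{sec:upper} proves the
upper bounds and Section~\ref{sec:lower} the lower bounds in
Theorem~\ref{thm:main}. Section~\ref{sec:batch} studies how the rate depends on
the batch size.

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm and the induced operator norm, and
$\B_r(x)$ for the open ball with center $x$ and radius $r$. For a random vector
or matrix $Y$ we put $\norm Y_{L^2}=(\E\norm Y^2)^{1/2}$. The identity matrix is
$I$, and $A\preceq B$ means that $B-A$ is positive semidefinite. We let $\cF_n$
be the $\sigma$-algebra generated by the $X_{k,i}$ with $k\le n$. Throughout,
$q=4\chi/(1+\chi)^2\in(0,1]$ and $0^0=1$.

\section{Analysis of momentum with random Hessians}\label{sec:linear}

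The aim of this section is Lemma~\ref{lem:linear}, a mean-square bound for the
linear recursion that approximates all four optimizers near a minimizer.

\subsection{GD, momentum, RMSprop, and Adam optimizers}\label{sec:optimizers}

As in \cite[Proposition~4.9]{DJR}, two auxiliary sequences allow us to treat the
optimizers together.

\begin{definition}[Adam type optimizer]\label{def:adam}
Let $\alpha,\beta\in[0,1)$ and $\eps>0$. An optimizer is of
\emph{$\alpha$-$\beta$-$\eps$-Adam type} if for every $n\in\N$ there are
$\fa_n\in[1,(1-\alpha^n)^{-1}]$ and $\fb_n\in[0,(1-\beta^n)^{-1/2}]$ with
\[
 \Phi_n(g_1,\dots,g_n)=
 \frac{\fa_n(1-\alpha)\sum_{i=1}^n\alpha^{n-i}g_i}
 {\eps+\fb_n\bigl((1-\beta)\sum_{i=1}^n\beta^{n-i}g_i^2\bigr)^{1/2}}.
\]
The largest admissible $\fa_n$ and $\fb_n$ give
\emph{$\alpha$-$\beta$-$\eps$-Adam}. The choice $\alpha=0$, $\fa_n=\fb_n=1$ gives
\emph{$\beta$-$\eps$-RMSprop}. The choice $\eps=\fa_n=1$, $\fb_n=0$ gives the
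\emph{$\alpha$-momentum optimizer}, which for $\alpha=0$ is \emph{GD}.
\end{definition}

For such an optimizer, \eqref{eq:process} can be written as
\begin{equation}\label{eq:rec}
 p_0=0,\quad p_n=\alpha p_{n-1}+hG_n,\quad
 \Theta_n=\Theta_{n-1}-\Gamma_np_n,
 \qquad\text{where }h=\frac{(1-\alpha)\gamma}{\eps}.
\end{equation}
Here $\Gamma_n$ is the diagonal matrix with entries $\fa_n/(1+y_{n,j})$, where
$y_{n,j}=\eps^{-1}\fb_n((1-\beta)\sum_{i\le n}\beta^{n-i}G_{i,j}^2)^{1/2}$. Since
$|a/(1+y)-1|\le a-1+y$ for $a\ge1$ and $y\ge0$, we have
\begin{equation}\label{eq:Gamma}
 \norm{\Gamma_n}\le\frac1{1-\alpha},\qquad
 \norm{\Gamma_n-I}\le\frac{\alpha^n}{1-\alpha}
 +\frac1\eps\Bigl(\frac{1-\beta}{1-\beta^n}
 \sum_{i=1}^n\beta^{n-i}\norm{G_i}^2\Bigr)^{1/2}.
\end{equation}
The expression under the root is a convex combination of the numbers
$\norm{G_i}^2$.

\subsection{Properties of the characteristic equation}

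Fix $\alpha\in[0,1)$ and $s\ge0$. For $z>\alpha$ and $u>0$ put
\[
 f(z)=(1-z)\Bigl(1-\frac{\alpha^2}z\Bigr)=(1+\alpha)^2-\frac{(z+\alpha)^2}{z},
 \qquad t(z)=s^2\,\frac{z+\alpha}{z-\alpha},
\]
and
\begin{equation}\label{eq:D}
\begin{split}
 D(z,u)&=(1+\alpha-u)^2+t(z)u^2-\frac{(z+\alpha)^2}{z}\\
 &=(1+t(z))u^2-2(1+\alpha)u+f(z).
\end{split}
\end{equation}
The variable $z$ will be a squared rate, and $u$ will be $h$ times an eigenvalue
of the Hessian. With $b=1+\alpha-u$, the first line of \eqref{eq:D} gives
\begin{equation}\label{eq:key}
 \frac{z-\alpha}{z+\alpha}\,b^2+s^2u^2+\frac{\alpha^2}{z}
 =z+\frac{z-\alpha}{z+\alpha}\,D(z,u).
\end{equation}

\begin{lemma}[Optimal step size]\label{lem:step}
Let $\chi\ge1$ and $R=R(\alpha,\chi,s)$. Then $\sqrt\alpha\le R<1$. If $s>0$,
then $R^2$ is the unique solution in $(\alpha,1)$ of
$f(z)(1+t(z))=q(1+\alpha)^2$. Put $t_*=t(R^2)$ if $s>0$, put $t_*=0$ if $s=0$,
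and let
\[
 u_*=\frac{2(1+\alpha)}{(1+t_*)(1+\chi)}.
\]
\begin{enumerate}[label=(\roman*)]
\item We have $D(z,u)<0$ for all $z\in(R^2,1)$ and $u\in[u_*,\chi u_*]$.
\item If $s>0$, then for every $u>0$ there are $u'\in\{u,\chi u\}$ and $z\ge R^2$
with $D(z,u')=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
With $z=\rho^2$, inequality \eqref{eq:R} reads $f(z)(1+t(z))<q(1+\alpha)^2$. On
$(\alpha,1)$ the function $f$ is positive and strictly decreasing, and $t$ is
non-increasing. So $f\cdot(1+t)$ decreases strictly to $0$ as $z\uparrow1$. If
$s>0$, its limit as $z\downarrow\alpha$ is $\infty$ for $\alpha>0$ and $1+s^2>q$
for $\alpha=0$. This proves the assertions on $R$.

By the definition of $u_*$,
\begin{equation}\label{eq:factor}
 (1+t_*)(u-u_*)(u-\chi u_*)
 =(1+t_*)u^2-2(1+\alpha)u+\frac{q(1+\alpha)^2}{1+t_*}.
\end{equation}
For $z\in(R^2,1)$ we have $t(z)\le t_*$ and $f(z)<q(1+\alpha)^2/(1+t_*)$. Hence
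$D(z,u)$ is strictly smaller than \eqref{eq:factor}, which proves (i). If $s>0$,
then \eqref{eq:factor} equals $D(R^2,u)$. Take $u'=u$ if $u\le u_*$, and
$u'=\chi u$ otherwise. Then $D(R^2,u')\ge0$, while $D(z,u')\to-\infty$ as
$z\to\infty$. This proves (ii).
\end{proof}

\subsection{Mean-square convergence of the linear recursion}

\begin{lemma}\label{lem:linear}
Let $H\in\R^{d\times d}$ be symmetric with eigenvalues in
$\{0\}\cup[\kappa,\cK]$, let $\cV$ be its range, and let $P$ be the orthogonal
projection onto $\cV$. Let $H_1,H_2,\dots$ be i.i.d.\ square integrable symmetric
matrices with $\E H_n=H$ and $\E[(H_n-H)^2]\preceq s^2H^2$. Let $h>0$ and
$z>\alpha$ satisfy $D(z,h\kappa)<0$ and $D(z,h\cK)<0$. Define linear maps $A_n$ on
$\cV\times\R^d$ by
\[
 A_n(x,p)=\bigl(x-P(\alpha p+hH_nx),\ \alpha p+hH_nx\bigr).
\]
Then there is a $C>0$ such that $\E\norm{A_n\cdots A_1Z}^2\le Cz^n\norm Z^2$ for
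all $n\ge0$ and $Z\in\cV\times\R^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $W_n=H_n-H$. Since $\E\norm{W_nv}^2\le s^2\norm{Hv}^2$ for all $v$, the matrix
$W_n$ almost surely vanishes on $\ker H$. By symmetry its range then lies in
$\cV$. Let $(x_n,p_n)=A_n\cdots A_1Z$ and $y_n=x_n+Pp_n$. We have
$(I-P)p_n=\alpha^n(I-P)p_0$ and $\alpha^2\le z$, so it suffices to bound
$(x_n,y_n)\in\cV\times\cV$.

From now on all matrices are restricted to $\cV$. With $B=(1+\alpha)I-hH$ put
\[
 T_n=\begin{pmatrix}B-hW_n&-\alpha I\\ I&0\end{pmatrix},
 \qquad
 \Sigma=\begin{pmatrix}I&\frac1{z+\alpha}B\\[2pt]
 \frac1{z+\alpha}B&\frac1zI\end{pmatrix}.
\]
Then $(x_n,y_n)=T_n(x_{n-1},y_{n-1})$. The function $D(z,\cdot)$ is convex, so
$D(z,h\lambda)<0$ for every eigenvalue $\lambda$ of $H$ on $\cV$. By
\eqref{eq:D}, every eigenvalue $b$ of $B$ satisfies $b^2<(z+\alpha)^2/z$. Hence
$\Sigma$ is positive definite. Since $W_n$ is symmetric and centered,
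\[
 \E[T_n\Sigma T_n^\top]=
 \begin{pmatrix}
 \frac{z-\alpha}{z+\alpha}B^2+h^2\E[W_n^2]+\frac{\alpha^2}zI
 &\frac z{z+\alpha}B\\[2pt]
 \frac z{z+\alpha}B&I
 \end{pmatrix}.
\]
The upper left block is $\preceq zI$, by $\E[W_n^2]\preceq s^2H^2$ and
\eqref{eq:key}. The other three blocks agree with those of $z\Sigma$. Therefore
$\E[T_n\Sigma T_n^\top]\preceq z\Sigma$.

The second moment matrix $S_n$ of $(x_n,y_n)$ satisfies
$S_n=\E[T_nS_{n-1}T_n^\top]$ by independence, and $S_0\preceq C\norm Z^2\Sigma$.
Induction gives $S_n\preceq Cz^n\norm Z^2\Sigma$. Taking traces proves the claim.
\end{proof}

\section{Analysis of mini-batch Adam near non-isolated minimizers}\label{sec:upper}

In this section we transfer Lemma~\ref{lem:linear} to the nonlinear process. We
fix a $(\kappa,\cK,\sigma)$-problem and write $H=\Hess\cL(\psi)$ and
$H(X)=\Hess\ell(\psi,X)$. Let $\cV$ and $P$ be as in Lemma~\ref{lem:linear}, and
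let $H^+$ be the pseudoinverse of $H$, so that $H^+H=P$ and
$\norm{H^+}\le1/\kappa$.

\subsection{Linearization of the stochastic gradients}

The limit of the process is random and in general differs from $\psi$, so the
error cannot be measured by $\theta-\psi$. We use instead the vector
\[
 x(\theta)=H^+\nabla\cL(\theta)\in\cV,\qquad\theta\in U.
\]
This avoids any use of the geometry of the set of minimizers. The first step in
the proof of (ii) below is the known fact that the PL inequality implies an error
bound (cf.\ \cite{RB}). We include a short proof by Ekeland's penalization
argument.

\begin{lemma}\label{lem:taylor}
\begin{enumerate}[label=(\roman*)]
\item We have $\E[(H(X)-H)^2]\preceq\sigma^2H^2$.
\item For every $\eta>0$ there is an $r>0$ such that for all $\theta\in\B_r(\psi)$
\[
 \norm{\nabla\ell(\theta,X)-H(X)x(\theta)}_{L^2}\le\eta\norm{x(\theta)}.
\]
\end{enumerate}
\end{lemma}

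\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
By (a) and dominated convergence,
\[
 \omega(r)=\Bigl(\E\sup_{\theta\in\B_r(\psi)}
 \norm{\Hess\ell(\theta,X)-H(X)}^2\Bigr)^{1/2}\to0
 \qquad\text{as }r\downarrow0.
\]
Let $\theta,\pi\in\B_r(\psi)\subseteq U$ with $\nabla\cL(\pi)=0$. By (d),
$\nabla\ell(\pi,X)=0$ almost surely. Integrating the Hessian along the segment
from $\pi$ to $\theta$ gives
\begin{equation}\label{eq:taylor}
 \norm{\nabla\cL(\theta)-H(\theta-\pi)}
 \le\norm{\nabla\ell(\theta,X)-H(X)(\theta-\pi)}_{L^2}
 \le\omega(r)\norm{\theta-\pi}.
\end{equation}
By (b), $\psi$ is a local minimizer, so we may take $\pi=\psi$. Apply (d) at
$\theta=\psi+av$, divide by $a^2$, and let $a\to0$. By \eqref{eq:taylor} this
yields $\E\norm{(H(X)-H)v}^2\le\sigma^2\norm{Hv}^2$ for every $v\in\R^d$, which is
(i). In particular, $H(X)=H(X)P$ almost surely.

For (ii), let $F=(\cL-\cL(\psi))^{1/2}$ and fix a closed ball in $U$ with center
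$\psi$. For $\theta$ in this ball, let $\pi$ minimize
$y\mapsto F(y)+\frac12\sqrt\mu\,\norm{y-\theta}$ over the ball. Comparing with
$y=\theta$ and using (b), we get
\begin{equation}\label{eq:eb}
 \norm{\theta-\pi}\le\frac{2F(\theta)}{\sqrt\mu}
 \le c_0\norm{\nabla\cL(\theta)},\qquad c_0=\frac{\sqrt2}{\mu}.
\end{equation}
Thus $\pi\to\psi$ as $\theta\to\psi$, and $\pi$ is an interior point of the ball
for $\theta$ near $\psi$. If $F(\pi)>0$, then $F$ is differentiable at $\pi$.
Minimality then gives $\norm{\nabla F(\pi)}\le\frac12\sqrt\mu$, whereas (b) gives
$\norm{\nabla F(\pi)}\ge\sqrt{\mu/2}$. Hence $F(\pi)=0$, and so
$\nabla\cL(\pi)=0$.

Put $w=\theta-\pi$ and $e=\nabla\cL(\theta)-Hw$. Then $x(\theta)=Pw+H^+e$, and
\eqref{eq:taylor} shows that $\norm e\le o(1)\norm w$ as $\theta\to\psi$. By
\eqref{eq:eb},
\[
 \norm w\le c_0\bigl(\cK\norm{Pw}+\norm e\bigr)
 \le c_0\cK\norm{x(\theta)}+o(1)\norm w.
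\]
So $\norm w\le2c_0\cK\norm{x(\theta)}$ for $\theta$ near $\psi$. Finally, almost
surely,
\[
 \nabla\ell(\theta,X)-H(X)x(\theta)
 =\bigl(\nabla\ell(\theta,X)-H(X)w\bigr)-H(X)H^+e.
\]
Both terms on the right have $L^2$ norm at most $o(1)\norm w$. This proves (ii).
\end{proof}

\subsection{Local convergence for a given learning rate}

The matrix $\Gamma_n$ depends on the current mini-batch. To control it we stop
the process as soon as one mini-batch gradient is large, including the current
one.

\begin{theorem}[Upper bound]\label{thm:upper}
Consider the process \eqref{eq:process} for a $(\kappa,\cK,\sigma)$-problem and an
optimizer of $\alpha$-$\beta$-$\eps$-Adam type. Let $s=\sigma/\sqrt M$ and
$h=(1-\alpha)\gamma/\eps$. Suppose that $\rho\in(\sqrt\alpha,1)$ satisfies
\begin{equation}\label{eq:cond}
 D(\rho^2,h\kappa)<0\qquad\text{and}\qquad D(\rho^2,h\cK)<0.
\end{equation}
Then there are $\delta,C>0$ such that for every $\theta\in\B_\delta(\psi)$ there
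is an event $\Omega_\theta$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\P(\Omega_\theta)\ge1-C\norm{\nabla\cL(\theta)}^2$.
\item On $\Omega_\theta$, the process converges to a local minimizer
$\Theta_\infty\in U$ with $\cL(\Theta_\infty)=\cL(\psi)$.
\item $\E\bigl[\one_{\Omega_\theta}\sup_{n\ge0}\rho^{-2n}
 \norm{\Theta_n-\Theta_\infty}^2\bigr]\le C\norm{\nabla\cL(\theta)}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: an adapted norm.} By continuity there are
$\sqrt\alpha<\rho_0<\rho_1<\rho_2<\rho$ such that $\rho_0$ also satisfies
\eqref{eq:cond}. Put $H_n=\frac1M\sum_{i=1}^MH(X_{n,i})$. By independence and
Lemma~\ref{lem:taylor}(i), $\E[(H_n-H)^2]\preceq s^2H^2$. Lemma~\ref{lem:linear}
with $z=\rho_0^2$ shows that
\[
 |Z|_*^2=\sum_{n=0}^\infty\rho_1^{-2n}\,\E\norm{A_n\cdots A_1Z}^2
\]
is finite. It therefore defines a norm on $\cV\times\R^d$, which is equivalent to
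$\norm\cdot$. Since the $A_n$ are i.i.d., a shift of the summation index gives
\begin{equation}\label{eq:contract}
 \E|A_nZ|_*^2\le\rho_1^2|Z|_*^2
 \qquad\text{for all }n\in\N\text{ and }Z\in\cV\times\R^d.
\end{equation}

\emph{Step 2: the stopped process.} Let $\eta\in(0,1]$, to be fixed later. Choose
$r\in(0,\eta]$ such that $\B_r(\psi)\subseteq U$ and such that
Lemma~\ref{lem:taylor}(ii) and $\norm{\Hess\cL-H}\le\eta$ hold on $\B_r(\psi)$. Let
$\theta\in\B_{r/2}(\psi)$. In Steps 2 and 3, $C$ denotes constants that do not
depend on $\eta$, $r$, $\theta$, or $n$. Define the stopping time
\[
 \tau=\inf\{n\ge1:\norm{G_n}>r\text{ or }\Theta_n\notin\B_r(\psi)\}.
\]
On $\{\tau>n\}$ put $x_n=x(\Theta_n)$ and $Z_n=(x_n,p_n)$. On $\{\tau\le n\}$ put
$Z_n=0$. Let $\zeta_n=(\E|Z_n|_*^2)^{1/2}$.

On the event $\{\tau\ge n\}\in\cF_{n-1}$ put $e_n=G_n-H_nx_{n-1}$. By Jensen's
inequality and Lemma~\ref{lem:taylor}(ii), we have
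$\E[\norm{e_n}^2\mid\cF_{n-1}]\le\eta^2\norm{x_{n-1}}^2$ on this event. Together
with \eqref{eq:rec} this gives
\begin{equation}\label{eq:small}
 \norm{\one_{\{\tau\ge n\}}e_n}_{L^2}\le C\eta\zeta_{n-1},\qquad
 \norm{\one_{\{\tau\ge n\}}G_n}_{L^2}+\norm{\one_{\{\tau\ge n\}}p_n}_{L^2}
 \le C\zeta_{n-1}.
\end{equation}

\emph{Step 3: contraction.} On $\{\tau>n\}$ the segment from $\Theta_{n-1}$ to
$\Theta_n$ lies in $\B_r(\psi)$. Let $\bar H_n$ be the average of $\Hess\cL$ over
this segment. Then
\[
 p_n=\alpha p_{n-1}+hH_nx_{n-1}+he_n,\qquad
 x_n=x_{n-1}-H^+\bar H_n\Gamma_np_n.
\]
On the same event, $\norm{\bar H_n-H}\le\eta$ and
$\max_{i\le n}\norm{G_i}\le\eta$. So \eqref{eq:Gamma} yields
$\norm{H^+\bar H_n\Gamma_n-P}\le C(\eta+\alpha^n)$. Comparing with the definition
of $A_n$, and recalling that $Z_n=0$ on $\{\tau\le n\}$, we obtain on the whole
probability space
\[
 |Z_n|_*\le|A_nZ_{n-1}|_*
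 +C\one_{\{\tau\ge n\}}\bigl(\norm{e_n}+(\eta+\alpha^n)\norm{p_n}\bigr).
\]
The map $A_n$ is independent of $Z_{n-1}$. Hence \eqref{eq:contract},
\eqref{eq:small}, and Minkowski's inequality give
\[
 \zeta_n\le(\rho_1+C\eta+C\alpha^n)\,\zeta_{n-1}.
\]

\emph{Step 4: conclusion.} Fix $\eta$ so small that $\rho_1+C\eta\le\rho_2$, and
let $\delta=r/2$. From now on constants may depend on $\eta$ and $r$. The product
$\prod_n(1+C\alpha^n/\rho_2)$ is finite and $Z_0=(x(\theta),0)$. Therefore
$\zeta_n\le C\rho_2^n\norm{\nabla\cL(\theta)}$, and in particular $Z_n\to0$ almost
surely. By \eqref{eq:Gamma} and \eqref{eq:small}, the random variable
\[
 S=\sum_{n=1}^\infty\rho^{-n}\one_{\{\tau\ge n\}}
 \bigl(\norm{G_n}+\norm{\Theta_n-\Theta_{n-1}}\bigr)
\]
satisfies $\norm S_{L^2}\le C\norm{\nabla\cL(\theta)}$. Let
$\Omega_\theta=\{S<r/2\}\cap\{Z_n\to0\}$. Markov's inequality gives (i).

If $\tau<\infty$, then $\norm{G_\tau}>r$ or $\norm{\Theta_\tau-\theta}\ge r/2$, so
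$S\ge r/2$. Hence $\tau=\infty$ on $\Omega_\theta$. On this event the process
therefore converges to some $\Theta_\infty\in\B_r(\psi)$, and
\[
 \norm{\Theta_n-\Theta_\infty}
 \le\sum_{k>n}\norm{\Theta_k-\Theta_{k-1}}\le\rho^nS.
\]
This proves (iii). Moreover $Z_n\to0$ gives $x(\Theta_\infty)=0$. By
Lemma~\ref{lem:taylor}(ii), $\nabla\cL$ vanishes at every zero of $x$ in
$\B_r(\psi)$. By (b), $\cL(\Theta_\infty)=\cL(\psi)=\min_U\cL$, which proves (ii).
\end{proof}

\subsection{Local convergence with the optimal learning rate}

\begin{cor}\label{cor:upper}
Let $\chi\ge1$, $\sigma\ge0$, $M\in\N$, and $s=\sigma/\sqrt M$. Every optimizer of
$\alpha$-$\beta$-$\eps$-Adam type converges with $(\chi,\sigma,M)$-rate
$R(\alpha,\chi,s)$. With $t_*$ as in Lemma~\ref{lem:step}, the learning rate
\[
 \gamma=\frac{2\eps(1+\alpha)}{\kappa(1+\chi)(1-\alpha)(1+t_*)}
\]
works for all $(\kappa,\chi\kappa,\sigma)$-problems and all
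$\rho\in(R(\alpha,\chi,s),1)$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For this $\gamma$ we have $h\kappa=u_*$, so Lemma~\ref{lem:step}(i) gives
\eqref{eq:cond}. By Theorem~\ref{thm:upper} and Markov's inequality, the
probability in Definition~\ref{def:rate} is at least
$1-C(1+c^{-2})\norm{\nabla\cL(\theta)}^2$ for $\theta$ near $\psi$. This tends to
$1$ as $\theta\to\psi$.
\end{proof}

\section{Analysis of mini-batch Adam for Gaussian least squares}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(iii). A lower bound for second
moments would not be enough, because typical paths of a random linear recursion
can decay faster than their second moments. We show that this gap closes for
Gaussian least squares problems of high dimension, and that the adaptive
learning rates do not reopen it.

\subsection{Gaussian least squares problems}\label{sec:gauss}

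Fix $\sigma>0$, $M\in\N$, and $0<\kappa\le\cK$, and put $s=\sigma/\sqrt M$. Let
$N\ge5$ be so large that $k=\lfloor(N+1)/\sigma^2\rfloor\ge3$. Put
\[
 m=kM,\qquad c=\sigma\sqrt{\frac{k}{N+1}}\in(0,1],\qquad
 \delta_N=\Bigl(\frac{8m+2N-10}{(m-2)(N-4)}\Bigr)^{1/2}.
\]
Then $\delta_N=O(N^{-1/2})$ as $N\to\infty$. Let $X=(\xi_1,\dots,\xi_k)$ consist
of independent standard normal vectors in $\R^N$. For
$\theta=(\theta',\theta'')\in\R^N\times\R^N$ define
\begin{equation}\label{eq:ls}
 J(X)=(1-c)I+\frac ck\sum_{j=1}^k\xi_j\xi_j^\top,\qquad
 \ell(\theta,X)=\frac\kappa2\langle\theta',J(X)\theta'\rangle
 +\frac\cK2\langle\theta'',J(X)\theta''\rangle.
\end{equation}
Each $\ell(\cdot,X)$ is a sum of squares of linear functions, and
$\cL(\theta)=\frac\kappa2\norm{\theta'}^2+\frac\cK2\norm{\theta''}^2$. From
$\E[(\xi_1\xi_1^\top-I)^2]=(N+1)I$ we get $\E[(J(X)-I)^2]=\sigma^2I$. Thus
$(\ell,X,0)$ is a $(\kappa,\cK,\sigma)$-problem.

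The mini-batch averages of $J$ have the form
$J_n=\frac1M\sum_{i=1}^MJ(X_{n,i})=I+sW_n$. Here the $W_n$ are independent copies
of
\[
 W=\frac1{\sqrt{m(N+1)}}\sum_{j=1}^m(\xi_j\xi_j^\top-I),
\]
where $\xi_1,\dots,\xi_m$ are independent standard normal vectors in $\R^N$.

\subsection{A bound for negative moments}

The next lemma says that $We$ behaves like a unit vector orthogonal to any given
vector.

\begin{lemma}\label{lem:gauss}
For all $e,w\in\R^N$ with $\norm e=1$ we have
\[
 \E\max\Bigl\{1,\frac{1+\norm w^2}{\norm{w-We}^2}\Bigr\}\le(1+\delta_N)^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The variable $Q=\sum_{j=1}^m\langle\xi_j,e\rangle^2$ is chi-squared with $m$
degrees of freedom. Conditioning on the numbers $\langle\xi_j,e\rangle$ shows that
\begin{equation}\label{eq:We}
 We=\frac{(Q-m)e+\sqrt Q\,g}{\sqrt{m(N+1)}},
\end{equation}
where $g$ is standard normal in $e^\perp$ and independent of $Q$. Choose a
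two-dimensional subspace that contains $e$ and $w$. Let $A$ and $B$ be the squared
norms of the projections of $We$ onto this subspace and onto its orthogonal
complement. Then
\[
 A=\frac{(Q-m)^2+Qg_1^2}{m(N+1)},\qquad B=\frac{QQ'}{m(N+1)},
\]
where $g_1$ is standard normal, $Q'$ is chi-squared with $N-2$ degrees of
freedom, and $Q,g_1,Q'$ are independent.

We have $\norm{w-We}^2\ge(\norm w-\sqrt A)^2+B\ge B$. Apply the triangle
inequality in $\R^2$ to
$(\norm w,1)=(\norm w-\sqrt A,\sqrt B)+(\sqrt A,1-\sqrt B)$. This gives
\[
 (1+\norm w^2)^{1/2}\le(1+\Delta)\norm{w-We},
 \qquad\text{where }\Delta=\Bigl(\frac AB+(B^{-1/2}-1)^2\Bigr)^{1/2}.
\]
It remains to show that $\E\Delta^2\le\delta_N^2$. From $\E[1/Q]=1/(m-2)$ and
$\E[1/Q']=1/(N-4)$ we obtain
\[
 \E\frac AB=\frac{3m-2}{(m-2)(N-4)},\qquad
 \E\frac1B=\frac{m(N+1)}{(m-2)(N-4)}.
\]
Since $\E B\le1$, Jensen's inequality gives $\E B^{-1/2}\ge1$. Hence
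$\E\Delta^2\le\E[A/B]+\E[1/B]-1=\delta_N^2$.
\end{proof}

\subsection{Almost sure lower bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider the process \eqref{eq:process} for the problem \eqref{eq:ls}, an
optimizer of $\alpha$-$\beta$-$\eps$-Adam type, and an initial value with
$\theta'\ne0$ and $\theta''\ne0$. Let $h=(1-\alpha)\gamma/\eps$. Suppose that
$D(z,h\lambda)=0$ for some $\lambda\in\{\kappa,\cK\}$ and some $z>\alpha$. Then
for every $\rho\in(0,1)$ with $\rho<\sqrt z/(1+\delta_N)$ we have
\[
 \sup_{n\ge0}\rho^{-n}\norm{\Theta_n}=\infty\qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The optimizer acts coordinate by coordinate, so each of the two blocks of
$\Theta_n$ satisfies a closed recursion. Let $x_n\in\R^N$ be the block that
belongs to $\lambda$. In this proof $p_n$, $\Gamma_n$, and
$G_n=\lambda J_nx_{n-1}$ refer to this block. Put $u=h\lambda$, $b=1+\alpha-u$,
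$y_n=\alpha(x_n+p_n)$, and $Y_n=(x_n,y_n)$. By \eqref{eq:rec},
\begin{equation}\label{eq:Y}
\begin{split}
 p_n&=y_{n-1}-\alpha x_{n-1}+uJ_nx_{n-1},\\
 Y_n&=T_nY_{n-1}-\bigl((\Gamma_n-I)p_n,\ \alpha(\Gamma_n-I)p_n\bigr),
\end{split}
\end{equation}
where $T_n(x,y)=(bx-y-suW_nx,\ \alpha x)$.

\emph{Step 1: almost surely $Y_n\ne0$ for all $n$.} We have $Y_0\ne0$. Suppose
first that $\alpha>0$. If $Y_n=0$, then $x_n=p_n=0$. By \eqref{eq:rec} this gives
$x_{n-1}=0$ and then $p_{n-1}=0$, so $Y_{n-1}=0$.

Now suppose that $\alpha=0$. Then $\Phi_n$ is strictly increasing in its last
argument. Given $\cF_{n-1}$, there is therefore at most one value of $G_n$ for
which $x_n=0$. If $x_{n-1}\ne0$, the conditional law of $G_n$ has no atoms, by
\eqref{eq:We}. In both cases the claim follows by induction.

\emph{Step 2: a quadratic form.} Put $\nu=b/(z+\alpha)$ and $\nu'=1/z-\nu^2$.
Since $D(z,u)=0$ and $t(z)u^2>0$, formula \eqref{eq:D} gives $\nu'>0$. Hence
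\[
 V(x,y)=\norm{x-\nu y}^2+\nu'\norm y^2
 =\norm x^2-2\nu\langle x,y\rangle+z^{-1}\norm y^2
\]
is the square of a norm. For $Y=(x,y)\ne0$ let $w=\nu zx-y$. Since
$b-\nu\alpha=\nu z$, we have
\begin{align*}
 V(T_nY)&=\norm{w-suW_nx}^2+\nu'\alpha^2\norm x^2,\\
 zV(Y)&=\norm w^2+s^2u^2\norm x^2+\nu'\alpha^2\norm x^2.
\end{align*}
The second identity is equivalent to $\nu^2(z^2-\alpha^2)+s^2u^2+\alpha^2/z=z$,
which is \eqref{eq:key} with $D(z,u)=0$. If $x=0$, the two expressions are equal.
If $x\ne0$, then
\[
 \frac{zV(Y)}{V(T_nY)}\le
 \max\Bigl\{1,\frac{\norm w^2+s^2u^2\norm x^2}{\norm{w-suW_nx}^2}\Bigr\},
\]
and we apply Lemma~\ref{lem:gauss} to $x/\norm x$ and $w/(su\norm x)$. In both
cases $\E[V(Y)/V(T_nY)]\le r^{-2}$, where $r=\sqrt z/(1+\delta_N)$.

\emph{Step 3: a supermartingale.} Let $\Lambda_n=V(Y_{n-1})/V(T_nY_{n-1})$. By
Steps 1 and 2, almost surely $0<\Lambda_n<\infty$ and
$\E[\Lambda_n\mid\cF_{n-1}]\le r^{-2}$. So $r^{2n}\Lambda_1\cdots\Lambda_n$ is a
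nonnegative supermartingale, and it is almost surely bounded. Using also Markov's
inequality and the Borel--Cantelli lemma, we find that almost surely
\begin{equation}\label{eq:as}
 \sup_nr^{2n}\Lambda_1\cdots\Lambda_n<\infty,
 \qquad\text{and}\qquad
 \Lambda_n\le n^2,\quad\norm{J_n}\le n\quad\text{for all large }n.
\end{equation}

\emph{Step 4: conclusion.} Fix a path on which Step 1 and \eqref{eq:as} hold, and
suppose that $\norm{x_n}=O(\rho^n)$. Constants may now depend on the path. We
have $\norm{G_n}=O(n\rho^n)$. For $\vartheta\in(\max\{\alpha,\sqrt\beta,\rho\},1)$,
estimate \eqref{eq:Gamma} then gives $\norm{\Gamma_n-I}=O(\vartheta^n)$. In
particular $p_n=\Gamma_n^{-1}(x_{n-1}-x_n)=O(\rho^n)$, and hence
\begin{equation}\label{eq:fast}
 V(Y_n)=O(\rho^{2n}).
\end{equation}
On the other hand, \eqref{eq:Y} and \eqref{eq:as} show that for all large $n$
\begin{align*}
 V(Y_n)^{1/2}
 &\ge V(T_nY_{n-1})^{1/2}-Cn\vartheta^nV(Y_{n-1})^{1/2}\\
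 &\ge(1-Cn^2\vartheta^n)\,\Lambda_n^{-1/2}\,V(Y_{n-1})^{1/2}.
\end{align*}
The numbers $n^2\vartheta^n$ are summable. Iterating this inequality from a large
index, and using Step 1 and \eqref{eq:as}, we obtain
$\liminf_nr^{-2n}V(Y_n)>0$. This contradicts \eqref{eq:fast}, because $\rho<r$.
\end{proof}

\begin{cor}\label{cor:lower}
Let $\chi\ge1$ and consider the problem \eqref{eq:ls} with $\kappa=1$ and
$\cK=\chi$. For every optimizer of $\alpha$-$\beta$-$\eps$-Adam type, every
$\gamma>0$, every initial value with $\theta'\ne0$ and $\theta''\ne0$, and every
\[
 0<\rho<\frac{R(\alpha,\chi,s)}{1+\delta_N},
\]
we have $\sup_n\rho^{-n}\norm{\Theta_n}=\infty$ almost surely. Consequently no
such optimizer converges with a $(\chi,\sigma,M)$-rate smaller than
$R(\alpha,\chi,s)$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By Lemma~\ref{lem:step}(ii) there are $\lambda\in\{1,\chi\}$ and
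$z\ge R(\alpha,\chi,s)^2$ with $D(z,h\lambda)=0$. Theorem~\ref{thm:lower} gives
the first claim. Since $\delta_N\to0$, it applies to any given
$\rho<R(\alpha,\chi,s)$ once $N$ is large. The only local minimizer of $\cL$ is
$0$, and there are admissible initial values arbitrarily close to it. This proves
the second claim.
\end{proof}

\section{Analysis of the dependence on the batch size}\label{sec:batch}

In this section we optimize the rate over $\alpha$ and compare the result with
the deterministic choice of the hyperparameters. We fix $\chi>1$ and write
$\varrho=\varrho_\chi$. Then
\begin{equation}\label{eq:q}
 \sqrt q=\frac{1-\varrho^2}{1+\varrho^2},\qquad
 1-q=\frac{4\varrho^2}{(1+\varrho^2)^2}=\Bigl(\frac{\chi-1}{\chi+1}\Bigr)^2.
\end{equation}

\subsection{Rates for the optimal momentum parameter}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
(i) Let $z_0=R(0,\chi,s)^2=1-q/(1+s^2)\in(0,1)$. Regard
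$f(z_0)(1+t(z_0))/(1+\alpha)^2$ as a function of $\alpha$. At $\alpha=0$ it equals
$q$, and its logarithmic derivative there is
\[
 \frac{2s^2}{(1+s^2)z_0}-2=\frac{2s^2}{s^2+1-q}-2<0.
\]
So for small $\alpha>0$, inequality \eqref{eq:R} holds at $\rho=\sqrt{z_0}$. By
continuity it also holds at some smaller $\rho$.

(ii) The substitution $x=(1-z)/(1+z)$, $w=(z-\alpha)/(z+\alpha)$ maps the set
$\{0\le\alpha<z<1\}$ bijectively onto $(0,1)\times(0,1]$. We have
\[
 1-x^2=\frac{4z}{(1+z)^2},\qquad
 1+xw=\frac{2z(1+\alpha)}{(1+z)(z+\alpha)}.
\]
Hence $f(z)(1+t(z))/(1+\alpha)^2$ equals
\[
 F(x,w)=\Bigl(1-\frac{1-x^2}{(1+xw)^2}\Bigr)\Bigl(1+\frac{s^2}w\Bigr)
 =\frac{x(x+2w+xw^2)}{(1+xw)^2}\Bigl(1+\frac{s^2}w\Bigr).
\]
Call $(x,w)\in(0,1)\times(0,1]$ \emph{feasible} if $F(x,w)<q$. Then
$x_*=(1-R_*^2)/(1+R_*^2)$ is the supremum of $x$ over all feasible pairs.

Put $F_0(x,w)=x(x+2w)(1+s^2/w)$ and $g(x)=x(\sqrt x+\sqrt2\,s)^2$. Since
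$x+2w\le x+2w+xw^2\le(x+2w)(1+xw)^2$, we have
\[
 \frac{F_0(x,w)}{(1+xw)^2}\le F(x,w)\le F_0(x,w),
 \qquad\text{and}\qquad\inf_{w>0}F_0(x,w)=g(x).
\]
The infimum is attained at $w=s\sqrt{x/2}$ if $s>0$, and it is approached as
$w\downarrow0$ if $s=0$. The function $g$ is strictly increasing, $g(x_0)=q$, and
$x_0\le\sqrt q<1$. If $0<x<x_0$, then $g(x)<q$ and $s^2x/2\le g(x)/4<1$, so some
pair $(x,w)$ is feasible. Thus $x_*\ge x_0$.

Conversely, every feasible pair satisfies
\begin{equation}\label{eq:feasible}
 (1+xw)^2<\frac{1-x^2}{1-q}.
\end{equation}
It follows that $g(x)\le(1+xw)^2F(x,w)<q/(1-q)\le g(x_0/(1-q))$. Thus
$x_*\le x_0/(1-q)$, which proves (ii) by \eqref{eq:q}.

(iii) By (ii), $x_*$ is also the supremum over the feasible pairs with
$x\ge x_0-s$, and $x_0=\sqrt q-O(s)$. For such a pair put $\xi=\sqrt q-x$.
Inequality \eqref{eq:feasible} gives $0<\xi=O(s)$ and $w=O(s)$. The inequality
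$x^2(1+s^2/w)\le F(x,w)<q$ gives $s^2/w=O(s)$. Uniformly under these three
bounds, Taylor's formula yields
\[
 F(x,w)=q+2\sqrt q\,\Bigl((1-q)w+\frac{\sqrt q\,s^2}{2w}-\xi\Bigr)+O(s^2).
\]
The minimum of $(1-q)w+\sqrt q\,s^2/(2w)$ over $w>0$ is $c_1s$, where
$c_1=(2\sqrt q\,(1-q))^{1/2}$. It is attained at a constant multiple $w_s$ of $s$.
So every pair under consideration has $\xi\ge c_1s-O(s^2)$. Conversely, the pair
with $w=w_s$ and $\xi=c_1s+Cs^2$ is feasible if $C$ is large and $s$ is small.
Hence $x_*=\sqrt q-c_1s+O(s^2)$.

We have $R_*=((1-x_*)/(1+x_*))^{1/2}$. At $\sqrt q$ this function of $x_*$ has the
value $\varrho$ and the derivative $-(1+\varrho^2)^2/(4\varrho)$. By \eqref{eq:q},
$c_1(1+\varrho^2)^2/(4\varrho)=((1-\varrho^4)/2)^{1/2}$. This proves the first
expansion.

For the second, let $\alpha=\varrho^2$, $s>0$, and $z=R(\alpha,\chi,s)^2$. By
\eqref{eq:q}, $q(1+\alpha)^2=(1-\alpha)^2$. Also
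$f(z)=(1-\alpha)^2-(z-\alpha)^2/z$. The equation in Lemma~\ref{lem:step} therefore
becomes
\[
 (z-\alpha)^3=s^2z(z+\alpha)f(z).
\]
The right side is at most $2s^2$, so $z\to\alpha$ as $s\downarrow0$. Consequently
$(z-\alpha)^3\sim2\alpha^2(1-\alpha)^2s^2$. The claim follows from
$\sqrt z-\varrho\sim(z-\alpha)/(2\varrho)$.
\end{proof}

\subsection{The batch size threshold for the deterministic hyperparameters}

Finally we consider the hyperparameters for which \cite[Corollary~4.11]{DJR}
gives the rate $\varrho_\chi$.

\begin{cor}\label{cor:polyak}
Let $\chi>1$, $\kappa,\sigma>0$, and $\alpha=\varrho_\chi^2$. Consider an
optimizer of $\alpha$-$\beta$-$\eps$-Adam type with the learning rate
$\gamma=\eps/(\kappa\sqrt\chi)$, and put $M_0=\frac12\sigma^2\sqrt\chi\,(1+\chi)$.
\begin{enumerate}[label=(\roman*)]
\item If $M>M_0$, then there is a $\rho<1$ for which the conclusions of
Theorem~\ref{thm:upper} hold for every $(\kappa,\chi\kappa,\sigma)$-problem.
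\item If $M<M_0$, then there is a least squares
$(\kappa,\chi\kappa,\sigma)$-problem with unique minimizer $0$ such that, for
Lebesgue almost every initial value, almost surely
$\limsup_n\norm{\Theta_n}^{1/n}\ge1$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:polyak}]
Let $\cK=\chi\kappa$. By \eqref{eq:q},
$(1-\alpha)/(1+\alpha)=2\sqrt\chi/(1+\chi)$. This gives
\[
 h\cK=\frac{2(1+\alpha)\chi}{1+\chi},\qquad
 t(1)=\frac{s^2(1+\chi)}{2\sqrt\chi}=\frac{M_0}{\chi M}.
\]
Since $f(1)=0$, we have $D(1,u)=u\bigl((1+t(1))u-2(1+\alpha)\bigr)$. So
$D(1,h\cK)$ has the sign of $\chi t(1)-1=M_0/M-1$.

If $M>M_0$, then $D(1,h\cK)<0$, and hence also $D(1,h\kappa)<0$. By continuity,
\eqref{eq:cond} holds for some $\rho\in(\sqrt\alpha,1)$. This proves (i).

If $M<M_0$, then $D(1,h\cK)>0$, so $D(z,h\cK)=0$ for some $z>1$. Choose $N$ with
$\sqrt z>1+\delta_N$, and apply Theorem~\ref{thm:lower} along a sequence
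$\rho\uparrow1$. This proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAWPB} A.~Andreyev, A.~Ananthkumar, M.~Walden, T.~Poggio, and
P.~Beneventano. Momentum further constrains sharpness at the edge of stochastic
stability. arXiv:2604.14108, 2026.

\bibitem{BDDJ} T.~Beretti, S.~Dereich, T.~Do, and A.~Jentzen. Optimal higher
order convergence rates for the MUON optimizer. arXiv:2611.15825, 2026.

\bibitem{BW} S.~Bock and M.~G.~Wei\ss. Local convergence of adaptive gradient
descent optimizers. arXiv:2102.09804, 2021.

\bibitem{BCW} R.~Bollapragada, T.~Chen, and R.~Ward. On the fast convergence of
minibatch heavy ball momentum. arXiv:2206.07553, 2022.

\bibitem{CE} D.~Chemnitz and M.~Engel. Characterizing dynamical stability of
stochastic gradient descent in overparameterized learning. arXiv:2407.20209,
2024.

\bibitem{DBV} A.~Dang, R.~Babanezhad, and S.~Vaswani. (Accelerated)
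noise-adaptive stochastic heavy-ball momentum. arXiv:2401.06738, 2024.

\bibitem{DJK} S.~Dereich, A.~Jentzen, and S.~Kassing. ODE approximation for the
Adam algorithm: General and overparametrized setting. arXiv:2511.04622, 2025.

\bibitem{DJR} S.~Dereich, A.~Jentzen, and A.~Riekert. Sharp higher order
convergence rates for the Adam optimizer. arXiv:2504.19426, 2025.

\bibitem{FY} Z.~Feng and H.~Yuan. Optimal local linear convergence of Nesterov's
accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz
inequality. arXiv:2603.21516, 2026.

\bibitem{GaD} S.~Garg and M.~Derezi\'nski. Perfect parallelization in mini-batch
SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

\bibitem{KK} S.~Kassing and T.~Kruse. Optimal asymptotic rates for (stochastic)
gradient descent under the local PL-condition: A geometric approach.
arXiv:2605.14663, 2026.

\bibitem{KW} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves
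accelerated local rate of convergence under Polyak--\L ojasiewicz inequality.
arXiv:2410.16849, 2024.

\bibitem{KB} D.~P.~Kingma and J.~Ba. Adam: A method for stochastic optimization.
arXiv:1412.6980, 2014.

\bibitem{LCPP} K.~Lee, A.~N.~Cheng, C.~Paquette, and E.~Paquette. Trajectory of
mini-batch momentum: Batch size saturation and convergence in high dimensions.
arXiv:2206.01029, 2022.

\bibitem{MMNK} D.~Morwani, A.~Meterez, P.~Nair, and S.~Kakade. Compute efficiency
and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179,
2026.

\bibitem{Polyak} B.~T.~Polyak. Some methods of speeding up the convergence of
iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5):1--17, 1964.

\bibitem{RB} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima:
four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

\bibitem{Hinton} T.~Tieleman and G.~Hinton. Lecture 6.5, RMSprop: Divide the
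gradient by a running average of its recent magnitude. \emph{Coursera: Neural
Networks for Machine Learning}, 2012.

\bibitem{VBS} S.~Vaswani, F.~Bach, and M.~Schmidt. Fast and faster convergence of
SGD for over-parameterized models and an accelerated perceptron. In
\emph{Proceedings of AISTATS}, 2019.

\end{thebibliography}
\end{document}
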